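\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=orange]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem*{rthmA}{Restatement of Theorem \ref{thm:source}}
\newtheorem*{rthmB}{Restatement of Theorem \ref{thm:main}}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{assmp}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\hL}{\hat{\mathcal{L}}}
\newcommand{\gap}{\mathrm{Gap}}

\title{One Class at a Time: A Short Generalization Proof for\\ AUC-oriented Pixel-level Semantic Segmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
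The \textit{Area Under the ROC Curve (AUC)} can serve as a training objective for semantic segmentation with rare classes. Han et al.\ analyze this objective in their AUCSeg paper by separating pixel pairs within an image from pairs across images, and by coloring a dependency graph. In this paper, we prove their generalization bound without either step. A deterministic comparison of two datasets, made one class at a time, removes both the pairs and the random class sizes. What remains is a sum over independent images, which one chaining argument controls. The proof is self-contained and also gives a stronger result. The original bound has a term that does not vanish as the number $N$ of images grows. We remove this term and obtain the rate $\widetilde{\mathcal O}(\tau^{1/4}\sqrt{\log(Nk)/N})$, where $k$ is the number of pixels per image and $\tau$ measures imbalance. The exponent of $\tau$, previously $1$, is optimal.
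\end{abstract}

\section{Introduction}
\label{sec:intro}

In semantic segmentation, a few classes usually own most of the pixels, so a loss averaged over pixels gives little weight to the rest. Han et al.~\cite{han2024} address this with \textit{AUCSeg}, which minimizes a one-vs-one AUC risk over the pixels of the training set. Their main theorem bounds the gap between this risk and its expectation.

Such a bound faces three obstacles. Pixels of one image are dependent, each pixel occurs in many pairs, and the risk is normalized by random class sizes. The proof in~\cite{han2024} divides the risk into an inner-image part and an inter-image part. It treats the first with a Rademacher generalization theorem and an entropy integral. For the second it adds a dependency graph, a computation of the fractional chromatic number, and a generalization theorem for graph-dependent data. This suggests the following question.

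\begin{center}
\fbox{\parbox{0.88\linewidth}{\centering\textit{Can the bound be proved without analyzing the dependence between pixel pairs?}}}
\end{center}

We show that it can. To compare the risks on two datasets, first replace the positive pixels and then the negative pixels. In each step, the pixel that is not being replaced enters the loss only through its score, which is \textbf{one number in $[0,1]$}. A second such number absorbs the difference between the class sizes. Taking a supremum over these two numbers leaves an ordinary sum over images and adds almost nothing to the covering number.

Some care is needed about what should be proved. The inequality printed in~\cite{han2024} has a term that does not tend to zero. For the square loss of AUCSeg, its right-hand side even exceeds the largest possible gap. The substantial claim of~\cite{han2024} is the accompanying rate $\widetilde{\mathcal O}(\tau\sqrt{\log(\tau Nk)/N})$, uniformly over the model class. We prove both the printed inequality and this rate.

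This paper makes three contributions:
\begin{itemize}
\item We prove the main theorem of~\cite{han2024} from two short lemmas and Khintchine's inequality, whose proof we include. No generalization theorem, entropy integral or graph theory is invoked.
\item The same proof gives a vanishing bound, with $\tau^{1/4}$ in place of $\tau$ and no explicit dependence on the number of classes.
\item Two examples, which the proof does not use, show that the exponent $1/4$ and the power of $\log N$ in this bound cannot be lowered.
\end{itemize}

\section{Related Work}
\label{sec:related}

\subsection{Semantic Segmentation}
Segmentation is a structured prediction problem. For such problems, Li and Liu~\cite{li2021} and Mustafa et al.~\cite{mustafa2021} use $\ell_\infty$ covers to obtain bounds that are logarithmic in the size of the output. Han et al.~\cite{han2024} bring this approach to the pixel-level AUC risk. Their paper is the closest work to ours, and we take the setting, the parameter $\tau$ and the covering assumption from it. We know of no other proof of their theorem. In statistics, an AUC pooled over clusters of dependent observations was studied by Obuchowski~\cite{obuchowski1997}, for a fixed score function.

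\subsection{AUC Optimization}
For independent instances, AUC generalization bounds have been derived from combinatorial parameters~\cite{agarwal2005}, $U$-statistics~\cite{clemencon2008}, fractional covers of dependency graphs~\cite{janson2004,usunier2005}, and a symmetrization adapted to multiclass AUC~\cite{yang2021}. Two other ideas are closer to our reduction. Kar et al.~\cite{kar2013} measure the complexity of a pairwise class with one argument held fixed. Ying et al.~\cite{ying2016} rewrite the square AUC loss as an instance-wise loss with a few auxiliary scalars, and Shao et al.~\cite{shao2022} and Jiang et al.~\cite{jiang2025} use such a reformulation to shorten generalization proofs for partial AUC.

Our probabilistic tools are classical. A ghost sample with a denominator shared by both samples is the device behind relative deviation bounds~\cite{vapnik1998,cortes2019}; see also~\cite{panchenko2003}. Chaining is used as in Dudley~\cite{dudley1967}, and we chain moments and then apply Markov's inequality, as in Dirksen~\cite{dirksen2015}. What we add is Lemma~\ref{lem:compare}, which lets these tools handle all three obstacles at once.

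\section{Preliminaries}
\label{sec:prelim}

This section recalls the setting of~\cite{han2024}. Appendix~\ref{app:symbols} lists the symbols.

\subsection{Semantic Segmentation Framework}
The dataset $\D=(Z_1,\dots,Z_N)$ consists of i.i.d.\ labeled images. Each has $k=H\times W$ pixels with labels in $[K]$, where $K\ge2$. Pixels of the same image may be dependent in any way. A model $f\in\F$ gives each pixel $x$ a score $f^{(c)}(x)\in[0,1]$ for each class $c$, and this score may depend on the whole image containing $x$.

Let $\N_c$ be the set of pixels of $\D$ with label $c$. Let $n_{\max}^{(c)}\ge1$ be the largest number of class-$c$ pixels that an image can contain. The imbalance of $\D$ is
\[
\tau=\Big(\max_{c\in[K]}\frac{n_{\max}^{(c)}}{n_{\mathrm{mean}}^{(c)}}\Big)^2\ge1,
\qquad n_{\mathrm{mean}}^{(c)}=\frac{|\N_c|}{N}.
\]
(The factor $1/N$ is missing from the definition printed in~\cite{han2024}, but their proof uses it.) Note that $\tau$ is random. If a class is absent from $\D$, then $\tau$ and the bounds below are read as $+\infty$.

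\subsection{Pixel-level AUC Risk}
For a surrogate loss $\ell$, the risk analyzed in~\cite[Appendix B.3]{han2024} is
\[
\hL_\D(f)=\frac1{K(K-1)}\sum_{c\ne c'}\hL^{c,c'}_\D(f),\qquad
\hL^{c,c'}_\D(f)=\sum_{x\in\N_c}\sum_{y\in\N_{c'}}
\frac{\ell\big(f^{(c)}(x)-f^{(c)}(y)\big)}{|\N_c|\,|\N_{c'}|},
\]
where an empty sum is $0$. We study the uniform generalization gap
\[
\gap=\sup_{f\in\F}\big|\hL_\D(f)-\E_\D[\hL_\D(f)]\big|.
\]
As usual, suprema are assumed measurable. Throughout, $\delta\in(0,1)$ and $\log$ is the natural logarithm.

\begin{assmp}\label{as:lip}
The loss $\ell:[-1,1]\to[0,\infty)$ is $\mu$-Lipschitz, with $\mu>0$. We put $M=\max\{\mu,\max\ell\}$.
\end{assmp}

\begin{assmp}\label{as:cover}
There are constants $A_0,B_0>0$ and $C_0\ge1$ with the following property. For any $N$ images, any class $c$ and any $\epsilon\in(0,1]$, the score vectors $(f^{(c)}(x))_x\in[0,1]^{Nk}$, $f\in\F$, have an $\epsilon$-cover in $\|\cdot\|_\infty$ of log-cardinality at most
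\[
\frac{A_0}{\epsilon^2}\log\Big(\frac{B_0Nk}{\epsilon}+C_0\Big).
\]
\end{assmp}

Both assumptions come from~\cite{han2024}. The first is their Assumption~1, and the square loss $\ell(t)=(1-t)^2$ of AUCSeg satisfies it with $\mu=M=4$. The second is introduced inside their proof of the main theorem. It always holds when $\F$ consists of one model, so statements about a fixed $f$ are included.

\section{Generalization of AUC-Oriented Semantic Segmentation}
\label{sec:results}

\subsection{Generalization Bound}
We first state the main theorem of~\cite{han2024} in its uniform form, and then the bound from which we deduce it. Appendix~\ref{app:proof} contains both proofs.

\begin{thm}[Generalization Bound for AUCSeg~\cite{han2024}]\label{thm:source}
Under Assumptions~\ref{as:lip} and~\ref{as:cover}, there are $A,B,C>0$, depending only on $\mu,M,A_0,B_0,C_0$, such that with probability at least $1-\delta$,
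\begin{equation}\label{eq:source}
\begin{aligned}
\gap\le\frac8N&+\frac{\eta_{\mathrm{inner}}+\eta_{\mathrm{inter}}}{\sqrt N}\sqrt{A\log(2B\mu\tau Nk+C)}\\
&+3\Big(\sqrt{\frac1{2N}}+K\sqrt{1-\frac1N}\Big)\sqrt{\log\frac{4K(K-1)}{\delta}},
\end{aligned}
\end{equation}
where $\eta_{\mathrm{inner}}=48\mu\tau(\log N)/N$ and $\eta_{\mathrm{inter}}=2\sqrt2\,\tau$.
\end{thm}

\begin{thm}[Vanishing Generalization Bound]\label{thm:main}
Let Assumptions~\ref{as:lip} and~\ref{as:cover} hold. Fix an integer $J\ge1$ and put $\Lambda_J=1+2A_0\log(2^{J+1}B_0Nk+C_0)$. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\gap\le\frac{4M}{2^J}+\frac{131\,M\tau^{1/4}}{\sqrt N}\Big(J\sqrt{5\Lambda_J}+\sqrt{\log(e/\delta)}\Big).
\end{equation}
\end{thm}

\begin{rem}
For $N\ge2$, the choice $J=\lceil\log_2N\rceil$ gives
\begin{equation}\label{eq:rate}
\gap=\mathcal O\Big(\tau^{1/4}\,\frac{\log N\sqrt{\log(Nk)}+\sqrt{\log(1/\delta)}}{\sqrt N}\Big),
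\end{equation}
with a constant depending only on $M,A_0,B_0,C_0$. Since $\tau\ge1$, this implies the rate $\widetilde{\mathcal O}(\tau\sqrt{\log(\tau Nk)/N})$ announced in~\cite[Remark 1]{han2024}.
\end{rem}

\begin{rem}\label{rem:vacuous}
The announced rate does not follow from~\eqref{eq:source}. For $N\ge2$, the last term of~\eqref{eq:source} is at least $3\sqrt{2\log8}>6$, and for $N=1$ the first term is $8$. With the square loss we always have $\gap\le4$. For that loss, \eqref{eq:source} therefore holds surely with $A=B=C=1$, without Assumption~\ref{as:cover} and however $\tau$ is normalized. This is why we prove Theorem~\ref{thm:main}.
\end{rem}

\subsection{Sharpness of the Bound}
The next proposition, proved in Appendix~\ref{app:sharp}, shows that the powers of $\tau$ and of $\log N$ in~\eqref{eq:rate} are each necessary.

\begin{prop}\label{prop:sharp}
Let $\ell$ be the square loss, let $K=2$, and let $N\to\infty$.
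\begin{itemize}
\item[(a)] For each $\pi\in(0,1/2]$, there are a distribution with $k=1$ and a model $f$ such that $\tau\to\pi^{-2}$ almost surely and $\sqrt N\,\tau^{-1/4}(\hL_\D(f)-\E\hL_\D(f))$ converges in law to a centered Gaussian of variance $1/16$.
\item[(b)] There are a distribution with $k=2$ and $\tau=1$, a class $\F$ satisfying Assumption~\ref{as:cover} with $(A_0,B_0,C_0)=(6,1,1)$ for all $N$, and a constant $\kappa>0$, such that $\gap\ge\kappa(\log N)^{3/2}/\sqrt N$ with probability tending to $1$.
\end{itemize}
\end{prop}

\begin{rem}
By (b), inequality~\eqref{eq:source} becomes false if its last term is replaced by $\mathcal O(N^{-1/2})$ while $A,B,C$ stay independent of $N$. The factor $\log N$ in~\eqref{eq:rate} is thus not a price paid for the shorter proof.
\end{rem}

\section{Conclusion}
This paper gives a short proof of the generalization bound for pixel-level AUC optimization. When two datasets are compared one class at a time, the pairwise structure and the random class sizes each cost one scalar parameter. Independence of the images then suffices. The resulting bound vanishes with $N$ and has the optimal exponent in the imbalance $\tau$.

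\appendix

\section{Symbol Definitions}
\label{app:symbols}

\begin{center}
\begin{tabular}{ll}
\toprule
\textbf{Notation} & \textbf{Description}\\
\midrule
$N,\ k,\ K$ & Numbers of images, of pixels per image, and of classes.\\
$\D,\ \D'$ & The dataset and an independent copy of it.\\
$\N_b,\ \N'_b$ & Pixels with label $b$ in $\D$ and in $\D'$.\\
$m_b$ & The joint count $|\N_b|+|\N'_b|$.\\
$M$ & A common bound on $\ell$ and its Lipschitz constant.\\
$J,\ \Lambda_J$ & The number of scales and the entropy factor in Theorem~\ref{thm:main}.\\
$\|\xi\|_p$ & The norm $(\E|\xi|^p)^{1/p}$ of a random variable.\\
$\|v\|_\infty$ & The largest absolute value of $v$ over the pixels considered.\\
$(t)_+$ & The positive part $\max\{t,0\}$.\\
\bottomrule
\end{tabular}
\end{center}

\section{Generalization Bounds and Their Proofs}
\label{app:proof}

\subsection{Preliminary Lemma}

\begin{lem}[Khintchine's Inequality]\label{lem:khintchine}
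For independent uniform signs $\sigma_i$, real numbers $a_i$ and $q\ge1$,
$\|\sum_i\sigma_ia_i\|_q\le(q\sum_ia_i^2)^{1/2}$.
\end{lem}

\begin{proof}
We recall the standard argument. Let $r=\lceil q/2\rceil$, so that $r\le q\le2r$. In the expansion of $\E(\sum_i\sigma_ia_i)^{2r}$ only even powers survive, so replacing the signs by standard Gaussians cannot decrease it. Hence it is at most $(2r-1)!!\,(\sum_ia_i^2)^r\le(r\sum_ia_i^2)^r$, by the AM--GM inequality.
\end{proof}

\subsection{Key Lemmas}
\label{app:key}

In this subsection, $\ell$ is $1$-Lipschitz with values in $[0,1]$. Let $\D'=(Z'_1,\dots,Z'_N)$ be an independent copy of $\D$, with pixel sets $\N'_b$, and put $m_b=|\N_b|+|\N'_b|$. For each class $c$, consider the following functions of a \emph{single} pixel:
\[
\G_c=\Big\{x\mapsto\ell\big(s\,(f^{(c)}(x)-t)\big)-a\ :\ f\in\F,\ s\in\{-1,1\},\ t,a\in[0,1]\Big\}.
\]
They take values in $[-1,1]$. For classes $c$ and $b$, define
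\[
\Delta_{c,b}=\frac1{m_b}\sup_{g\in\G_c}\Big|\sum_{x\in\N_b}g(x)-\sum_{x\in\N'_b}g(x)\Big|,
\]
with $\Delta_{c,b}=0$ if $m_b=0$. The first lemma is deterministic.

\begin{lem}[One Class at a Time]\label{lem:compare}
For all $f\in\F$ and $c\ne c'$,
\[
\big|\hL^{c,c'}_\D(f)-\hL^{c,c'}_{\D'}(f)\big|\le2\Delta_{c,c}+2\Delta_{c,c'}.
\]
\end{lem}

\begin{proof}
Let $P_b$ and $P'_b$ denote averaging over $\N_b$ and $\N'_b$, an empty average being $0$. We claim that every function $h(x)=\ell(s(f^{(c)}(x)-t))$ with $s=\pm1$ and $t\in[0,1]$ satisfies
\begin{equation}\label{eq:oneclass}
|P_bh-P'_bh|\le2\Delta_{c,b}.
\end{equation}
This is clear if $m_b=0$. Otherwise, by symmetry, suppose that $|\N_b|\ge m_b/2$. The function $g=h-P'_bh$ belongs to $\G_c$. Its sum over $\N'_b$ is $0$, and its sum over $\N_b$ is $|\N_b|(P_bh-P'_bh)$. Thus $|\N_b|\,|P_bh-P'_bh|\le m_b\Delta_{c,b}$, which gives~\eqref{eq:oneclass}.

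Now average $\ell(f^{(c)}(x)-f^{(c)}(y))$ over $(x,y)$ in each of the sets
\[
\N_c\times\N_{c'},\qquad \N'_c\times\N_{c'},\qquad \N'_c\times\N'_{c'}.
\]
The first average is $\hL^{c,c'}_\D(f)$ and the third is $\hL^{c,c'}_{\D'}(f)$. The first two differ by at most $2\Delta_{c,c}$: for each $y$, apply~\eqref{eq:oneclass} with $b=c$, $s=1$ and $t=f^{(c)}(y)$. The last two differ by at most $2\Delta_{c,c'}$: for each $x$, apply~\eqref{eq:oneclass} with $b=c'$, $s=-1$ and $t=f^{(c)}(x)$.
\end{proof}

The values of $t$ and $a$ used here depend on the data. This is harmless, because $\Delta_{c,b}$ is a supremum over both. In particular, it does not matter whether $x$ and $y$ lie in the same image.

\begin{lem}[Chaining over Images]\label{lem:chain}
Let Assumption~\ref{as:cover} hold, and put $\xi_{c,b}=\big(m_b/n^{(b)}_{\max}\big)^{1/2}(\Delta_{c,b}-2^{-J})_+$. For every $p\ge1$,
\[
\|\xi_{c,b}\|_p\le12\big(\sqrt p+J\sqrt{5\Lambda_J}\big).
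\]
\end{lem}

\begin{proof}
Write $m=m_b$ and $\nu=n^{(b)}_{\max}$.

\textbf{Symmetrization.} For a function $v$ on the pixels of $\D$ and $\D'$, let $d_i(v)$ be its sum over the class-$b$ pixels of $Z_i$ minus its sum over those of $Z'_i$. Put $T(v)=\sum_{i=1}^N\sigma_id_i(v)$, where the $\sigma_i$ are independent uniform signs, independent of the data. Exchanging $Z_i$ and $Z'_i$ whenever $\sigma_i=-1$ preserves both the law of $(\D,\D')$ and the value of $m$. Hence $\xi_{c,b}$ has the same law as
\begin{equation}\label{eq:sym}
\frac1{\sqrt{\nu m}}\Big(\sup_{g\in\G_c}|T(g)|-2^{-J}m\Big)_+,
\end{equation}
read as $0$ if $m=0$. It suffices to bound the $L^p$ norm of~\eqref{eq:sym} over the signs, for fixed $\D,\D'$ with $m>0$.

Let $w_i$ be the number of class-$b$ pixels in $Z_i$ and $Z'_i$ together. Then $|d_i(v)|\le w_i\|v\|_\infty$, $w_i\le2\nu$ and $\sum_iw_i=m$. With Lemma~\ref{lem:khintchine}, this gives
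\begin{equation}\label{eq:T}
|T(v)|\le m\|v\|_\infty,\qquad \|T(v)\|_q\le\sqrt{2q\nu m}\,\|v\|_\infty\quad(q\ge1).
\end{equation}

\textbf{Covers.} Let $1\le j\le J$. By Assumption~\ref{as:cover}, we can approximate $f^{(c)}$ within $2^{-j-1}$ on $\D$ and on $\D'$ separately, and we clip the approximations to $[0,1]$. We approximate each of $t$ and $a$ within $2^{-j-2}$ by a grid of $2^{j+1}$ points. Since $\ell$ is $1$-Lipschitz, this yields a $2^{-j}$-cover $V_j$ of $\G_c$ on both datasets, with
\[
\log|V_j|\le4^{j+1}(\Lambda_J-1)+\log(2\cdot4^{j+1})\le4^{j+1}\Lambda_J.
\]
The set $V_0=\{0\}$ is a $1$-cover. For $g\in\G_c$, let $g_j$ be a nearest point of $V_j$, and put $U_j=\{g_j-g_{j-1}:g\in\G_c\}$. Then $\log|U_j|\le5\cdot4^j\Lambda_J$, and $\|v\|_\infty\le3\cdot2^{-j}$ for all $v\in U_j$.

\textbf{Chaining.} Writing $g=(g-g_J)+\sum_{j=1}^J(g_j-g_{j-1})$ and using the first bound in~\eqref{eq:T}, we get
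\[
\Big(\sup_{g\in\G_c}|T(g)|-2^{-J}m\Big)_+\le\sum_{j=1}^J\max_{v\in U_j}|T(v)|.
\]
For the $j$-th term take $q=p+5\cdot4^j\Lambda_J$, so that $q\ge p$ and $|U_j|^{1/q}\le e$. The second bound in~\eqref{eq:T} gives
\[
\Big\|\max_{v\in U_j}|T(v)|\Big\|_p
\le\Big(\sum_{v\in U_j}\|T(v)\|_q^q\Big)^{1/q}
\le3e\,2^{-j}\sqrt{2q\nu m}
\le12\sqrt{\nu m}\,\big(2^{-j}\sqrt p+\sqrt{5\Lambda_J}\big).
\]
Summing over $j$ and dividing by $\sqrt{\nu m}$ proves the lemma.
\end{proof}

\subsection{Proof of the Main Result}

\begin{rthmB}
Under Assumptions~\ref{as:lip} and~\ref{as:cover}, for each integer $J\ge1$, inequality~\eqref{eq:main} holds with probability at least $1-\delta$.
\end{rthmB}

\begin{proof}
After dividing $\ell$ by $M$, we are in the setting of Appendix~\ref{app:key} and must prove~\eqref{eq:main} with $M=1$. If $\tau<\infty$, then $m_b\ge|\N_b|\ge Nn^{(b)}_{\max}/\sqrt\tau$ for every $b$, and so
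\[
\Delta_{c,b}\le2^{-J}+\frac{\tau^{1/4}}{\sqrt N}\,\xi_{c,b}.
\]
We have $\E_\D[\hL_\D(f)]=\E_{\D'}[\hL_{\D'}(f)]$, and $\tau$ depends only on $\D$. Lemma~\ref{lem:compare} therefore gives
\[
\gap\le\E_{\D'}\sup_{f\in\F}\big|\hL_\D(f)-\hL_{\D'}(f)\big|\le\frac4{2^J}+\frac{\tau^{1/4}}{\sqrt N}\,\Xi,
\qquad
\Xi=\frac2{K(K-1)}\sum_{c\ne c'}\E_{\D'}[\xi_{c,c}+\xi_{c,c'}].
\]
By the triangle inequality, Jensen's inequality and Lemma~\ref{lem:chain}, $\|\Xi\|_p\le48(\sqrt p+J\sqrt{5\Lambda_J})$. Take $p=\log(e/\delta)\ge1$. Markov's inequality gives $\mathbb P(\Xi>e\|\Xi\|_p)\le e^{-p}\le\delta$. Since $48e<131$, this proves~\eqref{eq:main}.
\end{proof}

\begin{rthmA}
Under Assumptions~\ref{as:lip} and~\ref{as:cover}, there are $A,B,C>0$, depending only on $\mu,M,A_0,B_0,C_0$, such that~\eqref{eq:source} holds with probability at least $1-\delta$.
\end{rthmA}

\begin{proof}
It remains only to match constants. Let $J\ge1$ be the least integer with $2^J\ge4M$, and set
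\[
\sqrt A=131M\big(J\sqrt{5(1+2A_0)}+M\big),\qquad B=2^JB_0/\mu,\qquad C=C_0+e.
\]
Put $\lambda=\log(2B\mu\tau Nk+C)$. Since $\tau\ge1$, we have $\lambda\ge1$ and $\Lambda_J\le(1+2A_0)\lambda$. The last term $R$ of~\eqref{eq:source} satisfies $R\ge\sqrt{\log(e/\delta)}\ge1$.

If $\sqrt{\log(e/\delta)}\ge M$, then $\gap\le M\le R$ surely. Otherwise, Theorem~\ref{thm:main} shows that with probability at least $1-\delta$,
\[
\gap\le1+\frac{\tau^{1/4}}{\sqrt N}\sqrt{A\lambda}\le R+\frac{\eta_{\mathrm{inter}}}{\sqrt N}\sqrt{A\lambda}.
\]
In both cases~\eqref{eq:source} follows.
\end{proof}

\section{Proof for the Proposition on Sharpness}
\label{app:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
In both examples, every score is $0$ except $f^{(1)}$ on pixels of class $1$. When both classes are present, the risk is then
\begin{equation}\label{eq:example}
\hL_\D(f)=\frac12+\frac1{2|\N_1|}\sum_{x\in\N_1}\big(1-f^{(1)}(x)\big)^2.
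\end{equation}

(a) Each image has one pixel, whose label is $1$ with probability $\pi$. The pixel value encodes the label and an independent fair bit, and $f^{(1)}$ returns this bit on class $1$. By~\eqref{eq:example}, $\E\hL_\D(f)$ equals $3/4$ up to an exponentially small error. By the central limit theorem, applied conditionally on the labels, $\sqrt{|\N_1|}\,(\hL_\D(f)-3/4)$ converges in law to a centered Gaussian of variance $1/16$. Finally, $|\N_1|/N\to\pi$ and $\tau^{-1/2}=\min\{|\N_1|,|\N_2|\}/N\to\pi$ almost surely, which gives the claim.

(b) In each image the first pixel has label $1$ and the second has label $2$, so $\tau=1$. The image encodes independent variables $\omega_1,\omega_2,\dots$, where $\omega_j$ is uniform on $[D_j]$ and $D_j=j4^j$. For each sequence $I$ of subsets $I_j\subseteq[D_j]$, define a model by its score on the first pixel:
\[
f_I^{(1)}=1-\sqrt{(1+\phi_I)/2},\qquad \phi_I=\sum_{j\ge1}2^{-j}\,\mathbf 1[\omega_j\in I_j]\in[0,1].
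\]
The score is $1$-Lipschitz in $\phi_I$. Truncating the series at $L=\lceil\log_2(1/\epsilon)\rceil$ thus gives an $\epsilon$-cover of log-cardinality at most $(\log2)\sum_{j\le L}D_j\le6\epsilon^{-2}\log(2/\epsilon)$. This verifies Assumption~\ref{as:cover}.

By~\eqref{eq:example}, $\hL_\D(f_I)=\frac34+\frac1{4N}\sum_i\phi_I(Z_i)$. Let $S_{j,r}$ be the number of images with $\omega_j=r$, minus $N/D_j$. Choosing $I_j=\{r:S_{j,r}>0\}$ and using $\sum_rS_{j,r}=0$, we obtain
\[
\gap\ge\frac1{8N}\sum_{j\ge1}2^{-j}\sum_{r=1}^{D_j}|S_{j,r}|.
\]
If $D_j\le N$, the centered binomial variable $S=S_{j,r}$ has variance $v\ge3N/(4D_j)\ge3/4$, and $\E S^4\le3v^2+v\le5v^2$. By H\"older's inequality, $\E|S|\ge v^{3/2}/(\E S^4)^{1/2}\ge\frac13\sqrt{N/D_j}$. Therefore
\[
\E[\gap]\ge\frac1{24\sqrt N}\sum_{j:\,D_j\le N}\sqrt j=\Omega\Big(\frac{(\log N)^{3/2}}{\sqrt N}\Big).
\]
By the Efron--Stein inequality~\cite[Chapter 3]{blm2013}, a function of $N$ independent variables that changes by at most $\gamma$ when one variable is changed has variance at most $N\gamma^2/2$. This applies to $\gap$ with $\gamma=1/(4N)$, so $\mathrm{Var}(\gap)\le1/(32N)$. Chebyshev's inequality now gives $\gap\ge\frac12\E[\gap]$ with probability tending to $1$.
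\end{proof}

\end{document}
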